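# Replaying Feature-Distributed SVRG in Fourth-Root Many Rounds for Losses with Bounded Curvature Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature-distributed SVRG (FD-SVRG) reproduces serial SVRG on a linear model by summing one inner product across the workers at every step. An epoch of $M$ steps thus takes $M$ communication rounds. The $s$-step methods need only $R$ rounds, but use about $M^2/R$ inner products. We show that, apart from the snapshot pass, $\tilde O(M+M^2/R^4)$ inner products give all iterates to inverse-polynomial accuracy with high probability. This holds for normalized instances, independent sampling, step size at most the inverse smoothness, and losses with bounded curvature ratio, such as the squared loss. In particular, $\tilde O(M^{1/4})$ rounds suffice with nearly linear communication.

For the squared loss we prove two lower bounds. Deterministic protocols that exchange inner products and offer the same guarantee as ours need $\tilde\Omega(M^2/R^4)$ of them, so the tradeoff is tight in this class. Randomized protocols with arbitrary messages need $\tilde\Omega(M^2/R^5)$ bits when $R\le M^{1/5}$.

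## 1 Introduction

When a linear classifier has more features than training instances, it is natural to divide the features among the machines of a cluster. FD-SVRG (Zhang et al., 2018) does this for SVRG (Johnson and Zhang, 2013). Each step needs only one inner product, so the communication does not grow with the dimension. The iterates are those of the serial method, so its guarantees and its tuning carry over.

The price is latency. Each inner product depends on the previous one, and the workers synchronize $M$ times in an epoch of $M$ steps. There are two standard remedies. Mini-batching, which Zhang et al. suggest, changes the iterates. The $s$-step methods keep the iterates, but saving a factor $s$ in rounds costs a factor $s$ in communication. We ask how many rounds are needed if both the iterates and the nearly linear communication are kept.

We propose wavelet FD-SVRG (WFD-SVRG), which solves for all iterates of an epoch at once. Our contributions are as follows. The setting is made precise in Section 2.

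- For losses with bounded curvature ratio, WFD-SVRG computes every iterate to accuracy $\epsilon$ in $\tilde O(R)$ rounds with $\tilde O(M+M^2/R^4)$ inner products after the snapshot pass. The dependence on $1/\epsilon$ is polylogarithmic. It succeeds on every *well-mixed* run, and independent sampling gives such a run with high probability.
- With nearly linear communication, the number of rounds therefore falls from $M$ to $\tilde O(M^{1/4})$. This extends to logistic regression when the snapshot gradient is small. It also extends, in expectation, when the step size is at most $M^{-1/2}$ and the initial objective is at most one.
- For the squared loss, the tradeoff is optimal up to logarithms among deterministic inner-product protocols that handle all well-mixed runs. This class contains FD-SVRG, the $s$-step methods and WFD-SVRG.
- For the squared loss, every protocol with nearly linear communication needs $\tilde\Omega(M^{1/5})$ rounds, even with randomization and arbitrary messages.

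The results are asymptotic. The logarithmic factors are large, and we make no claim about wall-clock time.

## 2 Problem Formulation

The objective is
$$f(w)=\frac1N\sum_{i=1}^N f_i(w),\qquad f_i(w)=\varphi_i(x_i^Tw)+\frac\lambda2\|w\|^2,$$
where $x_i\in\mathbb R^d$, $\|x_i\|\le1$ and $0\le\lambda\le1$. The label is part of $\varphi_i$. From a snapshot $w_0$, an epoch computes
$$w_m=w_{m-1}-\eta\big[\nabla f_{i_m}(w_{m-1})-\nabla f_{i_m}(w_0)+\nabla f(w_0)\big],\qquad m=1,\dots,M.\tag{1}$$
The indices $i_m$ are independent and uniform, and $0<\eta\le1/(1+\lambda)$. We take $M=2^J\ge16$, extending the run if necessary. To fix the scale, $\|w_0\|$ and all $|\varphi_i'(x_i^Tw_0)|$ are at most $M^2$.

**Assumption 1 (curvature ratio $\Gamma$).** There are known numbers $h_i\in[0,1]$, independent of the sampled indices, such that all difference quotients of $\varphi_i'$ lie in $[h_i/\Gamma,h_i]$.

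The squared loss has $h_i=\Gamma=1$.

Each of $q\le d$ workers holds a block of coordinates of $w_0$ and of every $x_i$. The losses and indices are public. In one *round*, the workers send messages to a coordinator, which broadcasts a reply. A protocol *$\epsilon$-replays* the run if the workers end with their blocks of vectors $\hat w_m$ satisfying $\|\hat w_m-w_m\|\le\epsilon$ for all $m$.

An *inner-product protocol* requests, in each round, inner products between linear combinations of $w_0,x_1,\dots,x_N$. Its outputs are also such combinations. All coefficients are deterministic functions of the public information and of earlier answers. One inner product costs $2q$ scalars on the summation tree of FD-SVRG.

Let $\epsilon\le1/2$ and $\ell=\log_2(MNd\Gamma/\epsilon)$. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\ell$. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\|v\|_A^2=v^TAv$.

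## 3 Related Work

### 3.1 Methods That Keep the Serial Iterates

The $s$-step methods communicate the Gram matrix of the next $s$ instances and then take $s$ steps locally (Devarakonda and Demmel, 2020; Devarakonda et al., 2026). Their cost of $O(M^2/R)$ inner products in $R$ rounds is the best published tradeoff we know for constant step sizes. Jambulapati et al. (2024) evaluate $M$ rank-one linear updates in polylogarithmic depth with $O(dM^{\omega-1})$ work, where $\omega$ is the matrix multiplication exponent. Parallel-in-time methods (Lions et al., 2001) have also been applied to optimization (Araujo et al., 2026).

We borrow three tools from numerical analysis:

- wavelets in time for parabolic equations (Schwab and Stevenson, 2009);
- testing against a Hilbert-type transform to obtain coercivity (Kaplan, 1966);
- polynomial multilevel preconditioning (Axelsson and Vassilevski, 1989).

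What connects them to SVRG is that a wavelet spanning $s$ steps can be preconditioned with only $s$ samples.

### 3.2 Lower Bounds

Solomonik et al. (2014) prove latency–bandwidth tradeoffs for fixed dependency graphs. Chen et al. (2017) bound the rounds of feature-distributed methods under a span restriction and a per-round message limit. Neither covers approximate replay with a total communication budget.

Our first lower bound adapts the resisting chain of Nemirovski and Yudin (1983) to a quadratic number of arbitrary linear measurements. Our second uses a null-vector problem close to the one for which Dagan et al. (2019) proved a one-way bound. Klartag and Regev (2011) earlier used Radon transform inequalities in communication complexity.

## 4 Wavelet Feature-Distributed SVRG

### 4.1 Framework

Regard a trajectory as one vector $v=(v_1,\dots,v_M)\in\mathbb R^M\otimes\mathbb R^d$, with $v_0=0$. An $M\times M$ matrix acts on the time index, and a $d\times d$ matrix acts on the feature index. By (1), $v_m^*=w_m-w_0$ is the unique zero of
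$$F(v)_m=v_m-(1-\eta\lambda)v_{m-1}+\eta\,\psi_m(x_{i_m}^Tv_{m-1})\,x_{i_m}-b_m.\tag{2}$$
Here $\psi_m(t)=\varphi'_{i_m}(x_{i_m}^Tw_0+t)-\varphi'_{i_m}(x_{i_m}^Tw_0)$ and $b_m=-\eta\nabla f(w_0)$. The analysis allows any $b_m$ of norm $2^{O(\ell)}$.

Let $(Sv)_m=v_{m-1}$ and $D=I-S$. The orthonormal Haar basis of $\mathbb R^M$ consists of $J+1$ groups: the constant vector, and the wavelets of each length $2,4,\dots,M$. Within a group, the supports have a common length $s$ and tile $\{1,\dots,M\}$, and the nonzero entries are $\pm s^{-1/2}$. Write $s(\chi)$ for the support length of a basis vector $\chi$, and define
$$\Omega=\sum_\chi\frac{\chi\chi^T}{s(\chi)},\qquad H=D^{-T}\Omega .$$

**Lemma 1.** Every diagonal entry of $\Omega^{-1}$ equals $J+1$. The matrices $\Omega^{-1/2}D\Omega^{-1/2}$, $H$ and $\Omega^{1/2}H\Omega^{-1/2}$ have norm at most $CJ$.

*Proof.* Each group contributes $s\cdot s^{-1}$ to a diagonal entry of $\Omega^{-1}$.

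Let $Q,Q'$ project onto groups of lengths $s,s'$. Both $D\chi$ and $D^T\chi$ have at most three nonzero entries, of total absolute value at most $4s(\chi)^{-1/2}$. So in the Haar basis, $QDQ'$ has at most three nonzero entries per row and per column, each of size at most $4(ss')^{-1/2}$. Every block of $\Omega^{-1/2}D\Omega^{-1/2}$ therefore has norm at most $12$, and there are $J+1$ block rows and columns.

The matrices $D^{-1}$ and $D^{-T}$ take prefix and suffix sums. They map $\chi$ to a vector of norm at most $s(\chi)$ supported inside the support of $\chi$. Thus $\|D^{-1}Q\|,\|D^{-T}Q\|\le s$, which gives $\|H\|\le J+1$. Finally, each block of $\Omega^{1/2}H\Omega^{-1/2}=\Omega^{1/2}D^{-T}\Omega^{1/2}$ has norm at most $\min(s,s')/\sqrt{ss'}\le1$. ∎

For $s=1,2,4,\dots,M$, put
$$A_m=\eta h_{i_m}x_{i_m}x_{i_m}^T,\qquad \Sigma=\frac\eta N\sum_{i=1}^Nh_ix_ix_i^T,\qquad \hat\Sigma_s=\frac1{\lceil\eta s\rceil}\sum_{m\le\lceil\eta s\rceil}A_m .$$
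Let $A=\operatorname{diag}(A_1,\dots,A_M)$, $\zeta=1/(2J)$ and $\Lambda=C\ell^4$. We call a run **well mixed** if
$$\pm(A-\Sigma)\preceq\zeta(\Sigma+\Lambda\Omega),\qquad \pm(\hat\Sigma_s-\Sigma)\preceq\zeta\Big(\Sigma+\frac\Lambda sI\Big)\quad\text{for all }s.\tag{3}$$

**Lemma 2.** For fixed data and weights $h_i$, condition (3) holds with probability at least $1-\epsilon$, even with $\zeta/2$ in place of $\zeta$.

*Proof.* We use the matrix Bernstein inequality (Tropp, 2012) in the following form. Let $Z$ be a sum of independent $n\times n$ matrices lying between $0$ and a fixed $B\succ0$. For $a>0$ and $0<t\le1$,
$$\Pr\big[\pm(Z-\mathbb EZ)\preceq t(\mathbb EZ+aB)\big]\ge1-2ne^{-t^2a/3}.$$
Indeed, after conjugation by $(\mathbb EZ+aB)^{-1/2}$, each summand and the total variance have norm at most $1/a$.

By the first claim of Lemma 1, the projection onto a single time step is at most $(J+1)\Omega$. So for $Z=A$ we take $B=(J+1)\Omega$ and $a=\Lambda/(J+1)$. For $Z=\hat\Sigma_s$ we take $B=I/s$ and $a=\Lambda$. A union bound finishes the proof. ∎

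### 4.2 Learning Algorithm

Define
$$E=\Sigma+\eta\lambda I+\Lambda\Omega=\sum_\chi\chi\chi^T\otimes E_{s(\chi)},\qquad E_s=\Sigma+\mu_sI,\qquad \mu_s=\eta\lambda+\frac\Lambda s .$$
We will show that (2) is well conditioned relative to $E$. It then suffices to invert each $E_s$ approximately, which we do through $\hat E_s=\hat\Sigma_s+\mu_sI$.

Fix $1\le R\le M^{1/4}$ and put $\rho=(1+\zeta)/(1-\zeta)$. For $s\le M/R^2$, set $P_s=\hat E_s^{-1}$ and $\kappa_s=1$. For larger $s$, set $\tilde P=P_{s/4}/\rho$, $a=1/(4\rho^2\kappa_{s/4})$ and
$$P_s=\frac4{(1+a)^2}\,\tilde P\big((1+a)I-\hat E_s\tilde P\big),\qquad \kappa_s=\frac{(1+a)^2}{4a}.\tag{4}$$
Finally, let
$$P=\sum_\chi\chi\chi^T\otimes P_{s(\chi)},\qquad T=\beta I+H,\qquad \beta=C(\Gamma+J^2\Lambda),\qquad\tau=\frac c{\Lambda\beta^2}.$$

**Algorithm 1 (WFD-SVRG).**

1. Request all $x_i^Tw_0$ and the Gram matrix of the first $\lceil\eta M/R^2\rceil$ sampled instances. Set $v=0$.
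2. Repeat $\lceil CJ\Lambda^2\beta^2\ell\rceil$ times:
   - Request the $M$ numbers $x_{i_m}^Tv_{m-1}$, and form $g=T^TF(v)$.
   - For all $\chi$ in parallel, apply $P_{s(\chi)}$ to the Haar coefficient $\sum_m\chi_mg_m$.
   - Set $v\leftarrow v-\tau Pg$.
3. Output $\hat w_m=w_0+v_m$.

### 4.3 Convergence Analysis

**Theorem 1.** Under Assumption 1, Algorithm 1 $\epsilon$-replays every well-mixed run.

*Proof.* **The preconditioner.** By (3), $(1-\zeta)E_s\preceq\hat E_s\preceq(1+\zeta)E_s$. Since $E_s\preceq E_{s/4}\preceq4E_s$, we have
$$\hat E_s\preceq\rho\hat E_{s/4},\qquad \hat E_{s/4}\preceq4\rho\hat E_s .$$
We claim that $\kappa_s^{-1}\hat E_s^{-1}\preceq P_s\preceq\hat E_s^{-1}$. If this holds for $s/4$, the spectrum of $\tilde P\hat E_s$ lies in $[a,1]$. The polynomial $4t(1+a-t)/(1+a)^2$ maps $[a,1]$ into $[1/\kappa_s,1]$, and $P_s$ is symmetric. So the claim holds for $s$.

Moreover $\kappa_s\le\rho^2\kappa_{s/4}+1$ and $\rho\le1+2/J$, so $\kappa_s\le CJ$. Hence
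$$\tfrac12E\preceq P^{-1}\preceq CJ\,E.\tag{5}$$

**Linearization.** Let $e=v-v^*$. By Assumption 1, $F(v)=Le$ with $L=D+BS$. Here $B=\operatorname{diag}(B_1,\dots,B_M)$ depends on $v$ and satisfies
$$\Gamma^{-1}(A+\eta\lambda I)\preceq B\preceq A+\eta\lambda I\preceq I .$$
Together with (3), this gives
$$B\preceq2E,\qquad \|e\|_E^2\le2\Gamma\|e\|_B^2+2\Lambda\|e\|_\Omega^2.\tag{6}$$
Since $H$ acts only on time, Lemma 1 also gives $\|Hu\|_E\le CJ\|u\|_E$ for all $u$.

**Boundedness.** Lemma 1 gives $|\langle De,u\rangle|\le CJ\|e\|_\Omega\|u\|_\Omega\le C\|e\|_E\|u\|_E$. Also,
$$\|De\|^2=2\langle De,e\rangle-\|e_M\|^2\le C\|e\|_E^2 .$$
Thus $\|Se\|_B\le\|e\|_B+\|De\|\le C\|e\|_E$. It follows that
$$|\langle Le,Tu\rangle|\le C\|e\|_E\|Tu\|_E\le C\beta\|e\|_E\|u\|_E.\tag{7}$$

**Coercivity.** We have $(Le)_m=e_m-(I-B_m)e_{m-1}$. Because $I-B_m\succeq0$,
$$\langle(I-B_m)e_{m-1},e_m\rangle\le\tfrac12\|e_{m-1}\|^2_{I-B_m}+\tfrac12\|e_m\|^2_{I-B_m}.$$
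Summing over $m$ and telescoping gives $\langle Le,e\rangle\ge\frac12\|e\|_B^2+\frac12\|Se\|_B^2$.

The definition of $H$ gives $\langle De,He\rangle=\|e\|_\Omega^2$. By (6), $|\langle BSe,He\rangle|\le CJ\|Se\|_B\|e\|_E$. Therefore
$$
\begin{aligned}
\langle Le,Te\rangle&\ge\frac\beta2\|e\|_B^2+\|e\|_\Omega^2+\frac\beta2\|Se\|_B^2-CJ\|Se\|_B\|e\|_E\\
&\ge\Big(\frac1{2\Lambda}-\frac{CJ^2}\beta\Big)\|e\|_E^2\ \ge\ \frac{\|e\|_E^2}{4\Lambda}.
\end{aligned}\tag{8}
$$
The second inequality applies (6) to the first two terms and completes the square in the last two. The third uses the choice of $\beta$.

**Contraction.** One iteration replaces $e$ by $e^+=e-\tau PT^TLe$. By (5), (7) and (8),
$$\|e^+\|^2_{P^{-1}}\le\|e\|^2_{P^{-1}}-\Big(\frac\tau{2\Lambda}-C\tau^2\beta^2\Big)\|e\|_E^2\le\Big(1-\frac c{J\Lambda^2\beta^2}\Big)\|e\|^2_{P^{-1}}.$$
Each SVRG step is nonexpansive, so $\|v_m^*\|\le\sum_{j\le m}\|b_j\|\le2^{O(\ell)}$. The norm $\|\cdot\|_{P^{-1}}$ is within a factor $2^{O(\ell)}$ of the Euclidean norm. The prescribed number of iterations therefore gives $\|e\|\le\epsilon$. ∎

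### 4.4 Implementation Details

Operations on the time index need no communication, because each worker applies them to its own coordinates.

Write $\hat\Sigma_s=UU^T$, where the $\lceil\eta s\rceil\le s$ columns of $U$ are rescaled sampled instances. Applying $\hat E_s$ to a vector $u$ takes one round, in which we request $U^Tu$. For $s\le M/R^2$, the matrix $U^TU$ is known from step 1, and
$$\hat E_s^{-1}u=\mu_s^{-1}\big(u-U(\mu_sI+U^TU)^{-1}U^Tu\big).\tag{9}$$
So for these $s$, applying $P_s$ also takes one round and at most $s$ inner products.

For the squared loss, the protocol can be run with short messages. An error in a communicated number is amplified by at most $2^{O(\ell)}$ in (9), and by at most this factor in each of the at most $J$ levels of (4). The outer iteration contracts. Hence $O(\ell^2)$ bits per scalar suffice for accuracy $2\epsilon$.

### 4.5 Complexity Analysis

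**Theorem 2.** For $1\le R\le M^{1/4}$, Algorithm 1 is an inner-product protocol with $\tilde O(\Gamma^2R)$ rounds and at most
$$N+\lceil\eta M/R^2\rceil^2+\tilde O(\Gamma^2M)$$
inner products. Under Assumption 1, for every fixed data set and snapshot, it $\epsilon$-replays the run with probability at least $1-\epsilon$.

*Proof.* By (4), applying $P_s$ requires two applications of $P_{s/4}$ and one of $\hat E_s$. By induction it uses at most $2(2s/4)+s=2s$ inner products. The recursion has depth at most $\lceil\log_4R^2\rceil$, so it takes $O(R)$ rounds.

A Haar group of length $s$ has $M/s$ members and thus costs at most $2M$ inner products. All groups run in parallel. One iteration therefore takes $O(R)$ rounds and $O(JM)$ inner products, and there are $\tilde O(\Gamma^2)$ iterations. Correctness follows from Theorem 1 and Lemma 2. ∎

The logistic loss satisfies Assumption 1 only locally. This is enough in two regimes.

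**Corollary 1.** For the logistic loss, a protocol with $N+\tilde O(M)$ inner products $\epsilon$-replays the run with probability at least $1-\epsilon$, using

(a) $\tilde O(M^{1/4})$ rounds, if $\eta M\|\nabla f(w_0)\|\le1$;

(b) $\tilde O(M^{1/4})$ rounds in expectation, if $\eta\le M^{-1/2}$ and $f(w_0)\le1$.

*Proof.* To *localize at* $w$, keep $\varphi_i$ on $[x_i^Tw-1,\,x_i^Tw+1]$ and continue it by its second-order Taylor polynomials at the endpoints. Let $h_i$ be the maximum of $\varphi_i''$ on this interval. Since $|(\log\varphi_i'')'|\le1$, Assumption 1 then holds with $\Gamma=e^2$.

In case (a), $\|w_m-w_0\|\le m\eta\|\nabla f(w_0)\|\le1$. Localizing at $w_0$ leaves the run unchanged, and we apply Theorem 2 with $R=M^{1/4}$.

In case (b), process dyadic windows of steps recursively, beginning with the whole epoch. Localize at the computed start $\hat w$ of the window and recenter (2) there, so that $b_m$ is the SVRG step evaluated at $\hat w$. Run Algorithm 1 with $R=1$ and accuracy $\epsilon/M^3$. Accept if every computed $x_{i_m}^Tv_{m-1}$ has absolute value at most $3/4$. Otherwise process the two halves in order. Windows shorter than $16$ are run serially.

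Only the sampled instances need new weights. So an attempt on $n$ steps costs $\tilde O(1)$ rounds and $\lceil\eta n\rceil^2+\tilde O(n)=\tilde O(n)$ inner products. Summing over the depths gives $\tilde O(M)$.

Apply Lemma 2 with $\zeta/2$ to every dyadic window, using the weights at its exact start, which is independent of the window's indices. All these events hold with probability at least $1-\epsilon/M$. On this event we argue by induction that the computed starts have error at most $\epsilon/M^2$. The weights actually used are then within a factor $e^{\epsilon/M^2}$ of the exact ones, so (3) holds. In an accepted window the localized recursion is the true recursion. Since the steps are nonexpansive, errors only add across windows, which completes the induction.

On the same event, a window is rejected only if the exact run moves more than $1/2$ from the window's start. Split each step into $-\eta\nabla f(w_{m-1})$ and a martingale difference of variance at most $\eta^2$. One of the two parts must contribute more than $1/4$. By Doob's inequality, the expected number of such windows at any one depth is at most
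$$4\eta\sum_{m<M}\mathbb E\|\nabla f(w_m)\|+16\eta^2M .$$
Smoothness gives $\frac\eta2\sum_{m<M}\mathbb E\|\nabla f(w_m)\|^2\le f(w_0)+\eta^2M\le2$. By Cauchy–Schwarz, the display is at most $8\sqrt{\eta M}+16=O(M^{1/4})$. There are never more than $2M$ attempts, so the failure event adds $\tilde O(1)$ expected rounds. ∎

## 5 Lower Bounds

Throughout this section,
$$\varphi_i(t)=\tfrac12(t-1)^2,\qquad\eta=1,\qquad\lambda=0,\qquad N=M,\qquad d=2M,\qquad\epsilon=M^{-2},$$
and $M$ is sufficiently large. Both bounds use only the last output $\hat w_M$.

### 5.1 Data Sets

Let $k$ be a power of two and $X\in\mathbb R^{d\times k}$. The data set consists of $M/k$ copies of each column of $X$. Put $G=X^TX$ and $p(w)=X^T(w-w^*)$, where $w^*$ is any minimizer. Call $X$ *admissible* if the nonzero eigenvalues of $G$ lie in $[k/M,\gamma]$, with $\gamma$ as in the next lemma.

**Lemma 3.** There is $\gamma=\Theta(J^{-5})$ such that, for each $k\le\gamma M$, all but an $M^{-2}$ fraction of index sequences have the following property. For every admissible $X$ and every $w_0$, $\|p(w_M)\|\le\frac12\|p(w_0)\|$.

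*Proof.* Let $\nu=c/J$, let $n=\Theta(J^3)$ be a sufficiently large power of two, and put $\gamma=\nu/(2Jn)$. Split the epoch into windows of $nk$ steps. By Chernoff's bound, with the stated probability every column occurs $(1\pm\nu)n$ times in every window.

Write $p_m=p(w_m)$ and let $j_m$ be the column sampled at step $m$. With $e_j$ the standard basis of $\mathbb R^k$, (1) becomes
$$p_m=p_{m-1}-G(\alpha_me_{j_m}+p_0/k),\qquad \alpha_m=(p_{m-1}-p_0)_{j_m}.$$
Consider a window that starts at $p$. Let $U$ have rows $e_{j_m}^T$, so that $\|U^TU-nI\|\le\nu n$. The vector of its $\alpha_m$ satisfies
$$\alpha=U(p-p_0)-L\alpha-\tfrac1k\operatorname{diag}(0,\dots,nk-1)\,UGp_0,$$
where $L$ is the strictly lower triangle of $UGU^T$. Dyadic splitting writes a triangle as a sum of at most $J$ direct sums of submatrices. Hence $\|L\|\le2Jn\gamma=\nu$, and
$$\|\alpha-U(p-p_0)\|\le C\nu\sqrt n\,(\|p\|+\|p_0\|).$$
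The window therefore ends at
$$p-G(U^T\alpha+np_0)=(I-nG)p-nG\xi,\qquad\|\xi\|\le C\nu(\|p\|+\|p_0\|).$$

Let $p^{(t)}$ be the state after $t$ windows. Since $\|nG(I-nG)^i\|\le1/(i+1)$,
$$\|p^{(t)}-(I-nG)^tp_0\|\le C\nu J\max_{i<t}\|p^{(i)}\|\le\tfrac1{20}\max_{i<t}\|p^{(i)}\|.$$
By induction $\|p^{(i)}\|\le2\|p_0\|$. Because $p_0$ lies in the range of $G$, we conclude that $\|p_M\|\le(e^{-1}+0.1)\|p_0\|$. ∎

Start at $0$ and chain $2J$ successful replays with such index sequences. Each multiplies $\|p\|$ by at most $1/2$ and adds at most $\epsilon$. Since $\|p(0)\|\le\sqrt k$, the final output $\hat w$ satisfies
$$\|p(\hat w)\|\le3\sqrt k\,M^{-2}.\tag{10}$$
By admissibility all snapshots have norm $O(\sqrt M)$, so they are valid inputs.

### 5.2 Inner-Product Protocols

**Lemma 4.** There is an absolute constant $\delta>0$ with the following property. Let $r\ge1$, let $k\ge r^2/\delta$, and let $u_0\in\mathbb R^k$ be a unit vector. Suppose a deterministic procedure queries at most $\delta k^2$ linear functionals of a symmetric $k\times k$ matrix in $r$ rounds. Then there are matrices $G,G'$ that give the same answers, have spectra in $[\frac12(r+2)^{-2},6]$, and satisfy
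$$u_0^T\big((G')^{-1}-G^{-1}\big)u_0=1.$$

*Proof.* The adversary extends a chain by one link per round. It keeps earlier answers valid by adjusting a well-conditioned background matrix.

**The state.** Put $\Phi(u,g)=gg^T-ug^T-gu^T$. Round $t$ is answered using
$$G_t=K_t+\sum_{j<t}\Phi(u_j,u_{j+1}),\qquad K_t=I+\Delta_1+\dots+\Delta_t ,$$
with symmetric $\Delta_j$. We also keep vectors $z_j$, starting from $z_0=u_0$.

Let $Y_t=\Delta_t+\Delta_{t-2}+\cdots$, with $Y_0=Y_{-1}=0$. Let $V_t$ be spanned by the eigenvectors of $Y_t$ whose eigenvalues exceed $1/8$ in absolute value. Put
$$Z_t=\operatorname{span}(z_0,\dots,z_{t-1})+V_{t-1}.$$
Identify queries with symmetric matrices through the trace inner product. Let $\mathcal M_t$ be spanned by the queries of rounds $1,\dots,t$ and by all $zw^T+wz^T$ with $z\in Z_t$ and $w\in\mathbb R^k$. This space is known before $u_t$ is chosen.

For a space $\mathcal M$ with orthonormal basis $F_i$, define the seminorm
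$$|u|_{\mathcal M}^2=\frac1k\sum_i\|F_iu\|^2 .$$
It measures how much $\mathcal M$ reveals about the product of the matrix with $u$. A full basis has $\sum_iF_i^2=\frac{k+1}2I$, so $|u|_{\mathcal M}\le\|u\|$.

We maintain three invariants, which hold at $t=0$:

1. $\|\Delta_j\|_F\le1/8$ and $\|Y_j\|\le1/4$ for $j\le t$.
2. $K_tz_j=u_j$ for $j\le t$. For $i,j\le t$, $z_i^Tu_j$ equals $1$ if $i=j$ and $0$ otherwise.
3. $u_t\perp Z_t$ and $|u_t|_{\mathcal M_t}\le\delta^{1/4}$.

Since $K_t=I+Y_t+Y_{t-1}$, they imply $\frac12I\preceq K_t\preceq\frac32I$ and $\|u_t\|^2,\|z_t\|^2\le2$. They also imply $\dim V_t\le64\|Y_t\|_F^2\le t^2$. So for $t\le r+1$,
$$\dim Z_t\le C\delta k,\qquad\dim\mathcal M_t\le C\delta k^2 .$$

**Choosing a new direction.** Suppose the queries of round $t+1$ have been announced. Enlarge $\mathcal M_t$ to $\mathcal M^+$ by adding all $z_tw^T+wz_t^T$ with $w\in Z_{t+1}$. This adds at most $C\delta k$ basis elements, so $|u_t|^2_{\mathcal M^+}\le\delta^{1/2}+C\delta$. Let $\Pi$ be the orthogonal projection onto $\mathcal M^+$.

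Draw a centered Gaussian $g$ with covariance $I/k$ on $z_t^\perp$. Put
$$X_1=\Pi(u_tg^T+gu_t^T),\qquad X_2=\Pi(gg^T).$$
Gaussian moment formulas give
$$\mathbb E\|X_1\|_F^2\le4|u_t|^2_{\mathcal M^+}\le C\delta^{1/2},\qquad \mathbb E\|X_2\|_F^2\le\frac1k+\frac{2\dim\mathcal M^+}{k^2}\le C\delta .$$
The map $g\mapsto g-X_1z_t$ is linear with norm at most $5$. Hence
$$\mathbb E|g-X_1z_t|^2_{\mathcal M_{t+1}}\le\frac{25\dim\mathcal M_{t+1}}{k^2}\le C\delta .$$
By Markov's inequality and the concentration of $\|g\|$, we can fix $g$ with $\frac12\le\|g\|\le2$ for which all three quantities are at most ten times these bounds.

**The update.** For $\sigma\in[0,4]$, define
$$B=\Phi(u_t,\sigma g)-\Pi\Phi(u_t,\sigma g),\qquad u_{t+1}=-Bz_t,\qquad\Delta_{t+1}=B-\Phi(u_t,u_{t+1}).$$
Because $g\perp z_t$ and $u_t^Tz_t=1$,
$$u_{t+1}=\sigma(g-X_1z_t)+\sigma^2X_2z_t .$$
Thus $\|u_{t+1}-\sigma g\|\le C\delta^{1/4}$. For small $\delta$ we obtain
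$$\|\Delta_{t+1}\|_F\le C\delta^{1/4}\le\tfrac18,\qquad |u_{t+1}|_{\mathcal M_{t+1}}\le C\delta^{1/2}\le\delta^{1/4}.$$

Since $B\perp\mathcal M^+$, the matrix $B$ vanishes on $Z_t$, and $u_{t+1}\perp Z_t+Z_{t+1}$. This proves invariant 3. Together with $u_t\perp Z_t$, it shows that $\Delta_{t+1}$ vanishes on $Z_t$ and on $z_t$.

In particular, $Y_{t+1}=Y_{t-1}+\Delta_{t+1}$ agrees with $Y_{t-1}$ on the invariant subspace $V_{t-1}$. On the orthogonal complement its norm is at most $1/8+1/8$. This proves invariant 1 for every $\sigma$.

The continuous function $u_{t+1}^TK_{t+1}^{-1}u_{t+1}$ is $0$ at $\sigma=0$ and exceeds $1$ at $\sigma=4$. Choose $\sigma$ where it equals $1$, and set $z_{t+1}=K_{t+1}^{-1}u_{t+1}$. For $j\le t$ we have $K_{t+1}z_j=u_j$ and $z_{t+1}^Tu_j=u_{t+1}^Tz_j=0$. This proves invariant 2.

**Conclusion.** The difference $G_{t+1}-G_t=B$ is orthogonal to all queries of rounds $1,\dots,t$. After round $r$, make one more update with no new queries. Then $G_r$ and $G_{r+1}$ both agree with every answer.

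The vectors $K_t^{-1/2}u_j$ are orthonormal. In a basis that extends them, the quadratic form of $K_t^{-1/2}G_tK_t^{-1/2}$ is
$$\sum_{j<t}(y_j-y_{j+1})^2+\sum_{j\ge t}y_j^2 .$$
Its eigenvalues lie in $[(t+1)^{-2},4]$, and the $(0,0)$ entry of its inverse is $t+1$. Hence $u_0^TG_t^{-1}u_0=t+1$, and $G=G_r$, $G'=G_{r+1}$ have the required properties. ∎

**Theorem 3.** Let $1\le R\le M^{1/4}/J^3$. For all but a $2M^{-2}$ fraction of index sequences, the following holds. Every inner-product protocol that $\epsilon$-replays all well-mixed runs with that sequence in $R$ rounds uses at least
$$\frac{cM^2}{J^{15}R^4}$$
inner products in the worst case.

*Proof.* Put $r=2JR$, and let $k$ be the largest power of two at most $\gamma M/(12(r+2)^2)$. The bound on $R$ gives $k\ge r^2/\delta$.

Take an index sequence that has the property of Lemma 3 and satisfies (3) for the data set whose $k$ columns are standard basis vectors. By Lemmas 2 and 3, this excludes a fraction at most $2M^{-2}$. Conjugating (3) by $X$ and using $XX^T\preceq I$ shows that the run is well mixed for every admissible $X$.

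Suppose the protocol uses $W$ inner products, with $2JW\le\delta k^2$. Chain $2J$ replays from $0$, all with this index sequence. Every vector is then a public combination of the columns of $X$. So every query is a linear functional of $X^TX$, and the final output is $X\alpha$ with $\alpha$ determined by the answers.

Apply Lemma 4 with $u_0=\mathbf 1/\sqrt k$ and scale its matrices by $\gamma/6$. This gives invertible Gram matrices $G,G'$ of two admissible data sets. They lead to the same $\alpha$, and
$$\mathbf 1^T\big((G')^{-1}-G^{-1}\big)\mathbf 1=6k/\gamma .$$
By (10), both $\|G\alpha-\mathbf 1\|$ and $\|G'\alpha-\mathbf 1\|$ are at most $3\sqrt kM^{-2}$. Both inverses have norm at most $M/k$. The displayed difference is therefore at most $6/M$, a contradiction. Hence $W>\delta k^2/(2J)$. ∎

Theorems 1 and 2 give exactly the guarantee assumed here. So in this range, the optimal number of inner products is $\tilde\Theta(M^2/R^4)$.

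### 5.3 Arbitrary Protocols

Theorem 3 lets the data depend on the index sequence and on the queries. We now fix the data first, and allow shared randomness and arbitrary measurable local computation. There are two workers with $M$ features each. We count the bits of their prefix-free messages.

We use the Busemann–Straus–Grinberg inequality, in the form that follows from Dann et al. (2016, Theorem 1.2). For a bounded Borel set $K\subset\mathbb R^k$ and a uniformly random $n$-dimensional subspace $\mathcal A$, with $1\le n<k$,
$$\mathbb E\Big(\frac{\operatorname{vol}_n(K\cap\mathcal A)}{\omega_n}\Big)^k\le\Big(\frac{\operatorname{vol}_k(K)}{\omega_k}\Big)^n.\tag{11}$$
Here $\omega_j$ is the volume of the unit ball in $\mathbb R^j$.

**Lemma 5.** Let $\theta$ be uniform on the unit sphere of $\mathbb R^k$. Given $\theta$, the two workers receive independent uniform $n$-dimensional subspaces $\mathcal A_1,\mathcal A_2$ containing it, where $2\le k/n\le2+1/r$. The transcript $\Pi$ of a deterministic protocol with $r$ messages and at most $b$ bits satisfies $I(\theta;\Pi)\le Crb/k$.

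*Proof.* Let $\Pi_t$ be the first $t$ messages. Put $I_t=I(\theta;\Pi_t)$ and $I_t^j=I(\theta;\Pi_t\mid\mathcal A_j)$, in natural units. We prove
$$I_t^1+I_t^2\le I_t,\qquad I_t\le\frac knI_t^j+\frac bn\quad(j=1,2).\tag{12}$$

Each transcript defines a rectangle, so the inputs remain independent given $\theta$ and the transcript. Suppose worker 2 sends message $t$, say $Y$. Then $I^2$ does not change. With $\mathsf H$ denoting entropy, $I^1$ increases by
$$\mathsf H(Y\mid\Pi_{t-1},\mathcal A_1)-\mathsf H(Y\mid\Pi_{t-1},\theta)\le I_t-I_{t-1}.$$
The other case is symmetric. Summing gives the first inequality.

For the second, fix a value $\pi$ of $\Pi_t$ with positive probability. Let $\phi$ be the conditional density of $\theta$ relative to the uniform measure. It is bounded. Let $\bar\phi(\mathcal A)$ be the average of $\phi^{n/k}$ over the unit sphere of $\mathcal A$. Applying (11) to the star-shaped set with radial function $\phi^{1/k}$ gives $\mathbb E\bar\phi(\mathcal A)^k\le1$.

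Now use the variational inequality $\mathbb E_Q\log h\le\mathrm{KL}(Q\|P)+\log\mathbb E_Ph$ twice. First apply it to the law of $\theta$ given $(\mathcal A_j,\pi)$, with $h=\phi^{n/k}$. Then apply it to the law of $\mathcal A_j$ given $\pi$, with $h=\bar\phi^{\,k}$. In both cases $P$ is the corresponding law without conditioning on $\pi$. Averaging over $\pi$ gives
$$\frac nkI_t\le I_t^j+\mathbb E\log\bar\phi(\mathcal A_j)\le I_t^j+\frac1kI(\mathcal A_j;\Pi_t)\le I_t^j+\frac bk .$$
This proves (12).

A message leaves the sender's $I^j$ unchanged. By (12), the receiver's value is then at most $(k/n-1)I^j+b/n$. Hence
$$\max_jI_t^j\le(1+1/r)\max_jI_{t-1}^j+b/n .$$
So $\max_jI_r^j\le3rb/n$, and (12) gives the claim. ∎

**Theorem 4.** Let $1\le R\le M^{1/5}$. Suppose a randomized $R$-round protocol $\epsilon$-replays the run with probability at least $1-\epsilon$ for every fixed data set and snapshot. The probability is over its coins and the indices. Then it communicates at least
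$$\frac{cM^2}{J^{16}R^5}$$
bits in the worst case.

*Proof.* Put $r=4JR+2$. Let $k$ be the largest power of two at most $c_0\gamma M/r^2$, for a small constant $c_0$, and let $n=\lceil rk/(2r+1)\rceil$. Then $\sqrt k/r\to\infty$ and $k-2n\ge k/(4r)$.

Draw the inputs of Lemma 5. Worker $j$ takes $\sqrt{\gamma/2}\,Q_j$, padded with zero rows, as its block of $X$. Here $Q_j$ is the projection onto $\mathcal A_j^\perp$. Thus $G=\frac\gamma2(Q_1+Q_2)$.

Inside $\theta^\perp$, the spaces $\mathcal A_j^\perp$ are distributed as the row spaces of independent standard Gaussian $(k-n)\times(k-1)$ matrices $Z_j$. For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie in $[\sqrt a-\sqrt b-t,\ \sqrt a+\sqrt b+t]$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). So with probability $1-o(1)$, both $\|Z_j\|\le3\sqrt k$, and the stacked matrix has least singular value at least $c\sqrt k/r$.

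Since $Q_j\succeq Z_j^TZ_j/\|Z_j\|^2$, this gives $Q_1+Q_2\succeq cr^{-2}I$ on $\theta^\perp$. For small $c_0$, $X$ is then admissible and $\ker G=\mathbb R\theta$. The optimal residual is
$$\mathbf 1-X^Tw^*=(\theta^T\mathbf 1)\,\theta .$$

Chain $2J$ replays from $0$ with fresh indices. With probability $1-o(1)$, (10) holds. Worker 1 now sends its contribution to $X^T\hat w$, and worker 2 announces the residual. Both use $O(J)$ bits per coordinate.

We have $|\theta^T\mathbf 1|\ge0.1$ with probability at least $0.9$. Hence, after fixing suitable coins and indices, the transcript determines a unit vector $\hat\theta$ with $|\hat\theta^T\theta|\ge1/2$ with probability at least $1/2$. A fixed unit vector achieves this with probability at most $2e^{-k/8}$. Fano's inequality gives $I(\theta;\Pi)\ge k/16-2$.

If one replay costs $W$ bits, this procedure uses $r$ messages and $2JW+O(kJ)$ bits. Lemma 5 gives $2JW+O(kJ)\ge ck^2/r$. Since $k/(rJ)\to\infty$, we conclude that $W\ge ck^2/(rJ)$. ∎

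## 6 Conclusion

Keeping the iterates of serial SVRG does not require one synchronization per step. For losses with bounded curvature ratio, an epoch can be replayed in $\tilde O(M^{1/4})$ rounds with the communication of FD-SVRG, up to logarithmic factors. For the squared loss, the tradeoff $M^2/R^4$ is optimal among deterministic inner-product protocols that handle all well-mixed runs.

Two questions remain open. For unrestricted randomized protocols with nearly linear communication, we have placed the round exponent between $1/5$ and $1/4$ without determining it. Our upper bound also does not cover the hinge loss, or the logistic loss outside the two regimes of Corollary 1.

## References

- Araujo, G. H. M., Krzysik, O. A., and De Sterck, H. (2026). Multi-trajectory parallel-in-iteration optimization. arXiv:2611.03621.
- Axelsson, O. and Vassilevski, P. S. (1989). Algebraic multilevel preconditioning methods, I. *Numerische Mathematik*.
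- Chen, Z., Luo, L., and Zhang, Z. (2017). Communication lower bounds for distributed convex optimization: Partition data on features. *AAAI*. arXiv:1612.00599.
- Dagan, Y., Kur, G., and Shamir, O. (2019). Space lower bounds for linear prediction in the streaming model. *COLT*. arXiv:1902.03498.
- Dann, S., Paouris, G., and Pivovarov, P. (2016). Bounding marginal densities via affine isoperimetry. *Proc. London Math. Soc.* arXiv:1501.02048.
- Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*.
- Devarakonda, A. and Demmel, J. (2020). Avoiding communication in logistic regression. arXiv:2011.08281.
- Devarakonda, A., Simó Muñoz, I., and Guidi, G. (2026). Mixed-precision communication-avoiding SGD for generalized linear models on GPUs. arXiv:2606.18463.
- Jambulapati, A., Sidford, A., and Tian, K. (2024). Closing the computational-query depth gap in parallel stochastic convex optimization. arXiv:2406.07373.
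- Johnson, R. and Zhang, T. (2013). Accelerating stochastic gradient descent using predictive variance reduction. *NIPS*.
- Kaplan, S. (1966). Abstract boundary value problems for linear parabolic equations. *Ann. Scuola Norm. Sup. Pisa*.
- Klartag, B. and Regev, O. (2011). Quantum one-way communication can be exponentially stronger than classical communication. *STOC*. arXiv:1009.3640.
- Lions, J.-L., Maday, Y., and Turinici, G. (2001). Résolution d'EDP par un schéma en temps « pararéel ». *C. R. Acad. Sci. Paris*.
- Nemirovski, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Schwab, C. and Stevenson, R. (2009). Space-time adaptive wavelet methods for parabolic evolution problems. *Mathematics of Computation*.
- Solomonik, E., Carson, E., Knight, N., and Demmel, J. (2014). Tradeoffs between synchronization, communication, and computation in parallel linear algebra computations. *SPAA*.
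- Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*.
- Zhang, G.-D., Zhao, S.-Y., Gao, H., and Li, W.-J. (2018). Feature-distributed SVRG for high-dimensional linear classification. arXiv:1802.03604.
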